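# Alternating patience in an $M/G/1$ queue with strategic abandonments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the observable $M/G/1$ queue of Sherzer and Kerner, in which customers may renege and newcomers do not know the age of the current service. We ask how patience is arranged along the queue when the arrival rate $\lambda$ is large. We assume that the service hazard rate decreases slowly enough, and far enough for reneging to occur, as for Pareto distributions with a large shape parameter. We also assume that the normalized reward $V>1$ is not an integer. Then, in every symmetric equilibrium in randomized threshold strategies, the patience of newcomers alternates. With $N=\lfloor V\rfloor$, it stays bounded away from zero in positions $N,N-2,\dots$ and vanishes in positions $N-1,N-3,\dots$ as $\lambda\to\infty$. Counted from the front, the latter positions have patience of exact orders $\lambda^{-1},\lambda^{-1/2},\lambda^{-1/4},\dots$. We also obtain the limiting queue length distribution at service completions in closed form.

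## 1 Introduction

It is natural to expect that the further back a customer stands, the less he is willing to wait. In the observable $M/M/1$ queue of Naor [11], customers join up to a threshold and have no reason to leave afterwards. Rational abandonments require that something deteriorates during the wait. In Hassin and Haviv [7] it is the reward. In Mandelbaum and Shimkin [10] it is the hazard rate of the waiting time in an unobservable queue, which the customer compares with his cost to reward ratio.

When the queue length carries information, joining decisions need not be monotone. Altman and Hassin [2], Haviv and Kerner [8] and Kerner [9] studied this in $M/G/1$ queues without reneging, where the queue length signals the residual service time. With an unknown service value, Debo, Parlour and Rajan [4] found equilibria with a "hole" in the joining strategy, and Debo and Veeraraghavan [5] found "sputtering" equilibria, in which the joining probability increases locally. Cripps and Thomas [3] allowed reneging from a server that may be out of order. There, an abandonment is followed by all the customers behind.

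The closest study is that of Sherzer and Kerner [12], who introduced reneging into the observable $M/G/1$ queue. They described strategies by two sequences of thresholds, indexed by the position. The thresholds $T_n$ apply to customers who have seen a service completion, and the thresholds $S_n$ to those who have not. They argued that $S_n$ decreases with $n$ and is unaffected by the thresholds used further back [12, Section 3.5], and they computed an example with two waiting positions. We take from them the model, the two customer types and the form of the strategies. Unlike them, we account for the option to renege later (Remark 2.1).

In this study we ask what happens to the sequence $S_1,S_2,\dots$ as the arrival rate $\lambda$ grows. We answer the question for hazard rates $g(t/\alpha)$, where $g$ decreases to below the cost to reward ratio, $\alpha$ is large and fixed, and the normalized reward $V>1$ is not an integer. Such distributions can be arbitrarily close to the exponential one. Nevertheless, in every equilibrium of the above form, with randomization allowed, patient and impatient positions alternate. The pattern is determined from the back of the queue, so the first waiting customer is patient exactly when $\lfloor V\rfloor$ is odd. Moreover, the patience in each impatient position after the first is of the order of the square root of the patience in the preceding one. We are not aware of either phenomenon in earlier queueing games.

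The intuition is adverse selection in the sense of Akerlof [1]. Think of a very popular counter, at which a newcomer finds a good position vacant. If vacancies were always refilled for long, the likely explanation would be that a better informed customer has just given this position up, and the newcomer should refuse it. Hence some positions must often be vacant for a more innocent reason, namely, that newcomers hold them only briefly. It turns out that one such position supplies enough innocent vacancies for itself and for the position in front of it, but not for the next one.

Section 2 formulates the model. In Section 3 we derive the utilities, establish the alternation and the time scales (Theorem 1), compute the limiting queue length distribution (Theorem 2), and give an example. Section 4 concludes.

## 2 Model formulation

### 2.1 Model description

Customers arrive at a single FCFS server according to a Poisson process with rate $\lambda$. Service times are iid copies of $X$, with density $f$, distribution function $F$, tail $\bar F$, hazard rate $h$ and mean $\bar x$. A customer receives $V$ when he enters service, pays $1$ per unit of time in the queue, and may leave at any moment. He keeps track of time and observes the queue from his arrival on, but knows nothing of earlier events. He is in *position* $n$ if there are $n$ customers in front of him, including the one in service.

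We assume throughout that $V>1$ is not an integer, and we let $N=\lfloor V\rfloor$. The hazard rate is
$$h(t)=g(t/\alpha),$$
where $g$ is positive and continuously differentiable on $[0,\infty)$, with
$$g(0)=1,\qquad g'<0,\qquad \lim_{y\to\infty}g(y)<1/V .$$
We assume that $\bar x<\infty$ for some $\alpha=\alpha_*$, and we take $\alpha\ge\alpha_*$ sufficiently large, depending only on $g$ and $V$. For example, $g(y)=1/(1+y)$ gives the Pareto tail $(1+t/\alpha)^{-\alpha}$. Note that $f$ is decreasing and $f\le\bar F$.

### 2.2 Utility function

As in [12], a waiting customer is of *type i* if he has observed a service completion, and of *type ii* otherwise. A type i customer knows the service age. Let $u_n$ be the value of position $n$ at the beginning of a service, with $u_0=V$. Planning to leave at age $t$, unless the service ends first, yields
$$u_{n-1}F(t)-\mathbb E\min(X,t)=\int_0^t\varphi_n(a)\,da,\qquad \varphi_n=u_{n-1}f-\bar F .$$
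Accordingly, we define
$$T_n=\inf\{t\ge0:u_{n-1}h(t)\le1\},\qquad u_n=\int_0^{T_n}\varphi_n,\qquad \delta_n=\bar F(T_n). \tag{1}$$
The function $\varphi_n$ is positive before $T_n$ and negative after it, so $T_n$ is the unique best threshold. For $n\le0$ we set $T_n=\infty$ and $\delta_n=0$.

**Remark 2.1.** In [12], a customer leaves when the utility of staying until served reaches zero. For $n=1$ this happens at the age $t$ at which the mean residual life equals $V$. Since $h$ is strictly decreasing, $h(t)>1/V$ at this age, and waiting slightly longer is profitable. We therefore use the optimal stopping rule (1), which is a hazard rate rule as in [10]. Our results concern best responses, and not the solutions of the equations in [12].

We write $x\preceq y$ if $x\le\alpha^ky$, and $x\ll y$ if $x\le e^{-c\alpha}y$, for all large $\alpha$. Here $k$, $c>0$ and the required size of $\alpha$ depend only on $g$ and $V$. For quantities that depend on $\lambda$ and on an equilibrium, the bounds must hold for all $\lambda\ge\delta_1^{-2}$ and all equilibria.

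**Lemma 1.** *As $\alpha\to\infty$, $\bar x\to1$, and for $1\le n\le N$ we have $u_n\to V-n$ and $T_n/\alpha\to\tau_n$, where $\tau_1>\dots>\tau_N>0$. For large $\alpha$, $T_{N+1}=0$. Moreover, for $1\le n\le N$:*

*(a) $\delta_n\ll\delta_{n+1}$ and $\int_{T_n}^\infty\bar F\preceq\delta_n$.*

*(b) $\varphi_n(t)\succeq e^{-t}$ on $[0,T_n/2]$, and $-\varphi_n\succeq\delta_n$ on $[T_n+1,T_n+3]$.*

*(c) The function $\chi_n=\varphi_n'+\varphi_n/u_{n-1}$ is negative, and $-\chi_n\succeq\delta_n$ on $[T_n,T_n+3]$.*

*Proof.* As $\alpha$ grows, $\bar F(t)$ decreases to $e^{-t}$, and so $\bar x\to1$. If $u_{n-1}\to V-n+1>1$, then $T_n/\alpha\to\tau_n=g^{-1}(1/(V-n+1))$ and $u_n\to V-n$. By induction this holds up to $n=N$. Since $V-N<1$, eventually $T_{N+1}=0$.

Let $\Gamma(y)=\int_0^yg$. Then $\alpha^{-1}\log\delta_n\to-\Gamma(\tau_n)$, while $\delta_{N+1}=1$. Also, with $\tau=T_n/\alpha$,
$$\int_{T_n}^\infty\bar F=\alpha\delta_n\int_\tau^\infty e^{-\alpha(\Gamma(y)-\Gamma(\tau))}dy\le\alpha\delta_n\,e^{\alpha_*\Gamma(\tau)}\int_0^\infty e^{-\alpha_*\Gamma(y)}dy .$$
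This proves (a). Next, with $u=u_{n-1}$,
$$\varphi_n=\bar F\,(uh-1),\qquad \chi_n=\bar F\,\big(uh'-(uh-1)^2/u\big).$$
On $[0,T_n/2]$ we have $\bar F(t)\ge e^{-t}$, and $uh-1$ is bounded away from zero. On $[T_n,T_n+3]$ we have $\bar F\ge e^{-3}\delta_n$, and $-\alpha h'$ is bounded away from zero. This gives (b) and (c). ∎

### 2.3 Strategy profile

A *profile* is a vector $(G_1,\dots,G_N)$, where $G_n$ is a distribution on $[0,T_n]$. It prescribes the following behavior.

- An arrival who is offered position $n\le N$ draws his patience $S_n$ from $G_n$. He leaves after $S_n$ time units, unless a completion occurs first. The value $S_n=0$ means balking. Position $N+1$ is refused.
- A type i customer in position $n$ leaves at service age $T_n$.
- When a customer abandons, everyone behind him abandons too.

Let $K$ be the number of waiting customers at the beginning of a service, and let $L$ be the number left behind at its completion. The next service begins with $(L-1)^+$ waiting customers. This defines a Markov chain on $\{0,\dots,N-1\}$. Every state leads to $0$ if $X>T_1$ and nobody arrives, so the stationary distribution is unique. We work under this distribution.

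Consider the arrivals during one service who are offered position $n$. For each of them, compute the utility he would get if he alone changed his patience to $x$, valuing a completion at $u_{n-1}$. Let $\lambda\Pi_n(x)$ be the expected sum of these utilities. If position $n$ is ever offered, then $\Pi_n(x)$ is the steady-state expected utility of patience $x$, up to a positive factor that does not depend on $x$. A profile is an *equilibrium* if each $G_n$ is concentrated on the maximizers of $\Pi_n$.

**Proposition 1.** *An equilibrium exists for every $\lambda>0$. In an equilibrium, no customer can gain by any other joining or abandonment rule based on his observations.*

The proof is given in Appendix A.

## 3 Results

From now on $\lambda\ge\delta_1^{-2}$, and the customers follow an arbitrary equilibrium. Let
$$d_j=\mathbb P(L=j),\quad q_k=\mathbb P(K=k),\quad z_n=\mathbb P(K<n),\quad Q_n=1-z_n ,$$
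for all integer indices. By stationarity,
$$q_0=d_0+d_1,\qquad q_n=d_{n+1},\qquad z_n=d_0+\dots+d_n\qquad(n\ge1). \tag{2}$$

### 3.1 The openings of a position

Let the queue evolve from the beginning of a service as though this service never ended. This evolution is independent of $X$, and $L$ is the number of waiting customers at age $X$. The ages at which positions $1,\dots,n-1$ are occupied, and position $n$ is not held by a type i customer, split into disjoint intervals $[s,s')$. We call them the *openings* of position $n$. They are of three kinds:

- (A) the interval $[0,T_{n-1})$, if $K=n-1$;
- (B) the interval $[T_n,T_{n-1})$, if $K\ge n$;
- (C) the stay of each type ii customer in position $n-1$, if $n\ge2$.

An opening begins with position $n$ vacant. Its end is fixed when it begins, by the deadlines of the customers in front, and later arrivals are independent of these deadlines. Hence, within an opening, position $n$ is a single server loss system with arrival rate $\lambda$ and holding times $S_n$, started empty. Let $p_n(t)$ be the probability that this loss system is empty at time $t$, and set $p_n(t)=0$ for $t<0$. For an integrable function $\psi$, define
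$$M_n[\psi](x)=\mathbb E\sum_{[s,s')}\int_0^{(s'-s-x)^+}p_n(t)\,\psi(s+t+x)\,dt ,$$
where the sum is over the openings of position $n$. Since they are disjoint, $|M_n[\psi]|\le\int|\psi|$.

Position $n$ is offered at age $s+t$ at rate $\lambda p_n(t)$. The service is still in progress $y$ time units later with probability $\bar F(s+t+y)$, and it ends then with density $f(s+t+y)$. Therefore,
$$\Pi_n(x)=\int_0^xM_n[\varphi_n](y)\,dy,\qquad d_{n-1}=M_n[f](0). \tag{3}$$
In particular, $\Pi_n$ does not increase beyond $T_n$.

A stay in position $n$ lasts more than $y$ if $S_n>y$ and the opening has not ended by then. Thus, the contribution of the openings of kind (C) to $M_{n+1}[\psi](x)$ is
$$\lambda\int_0^\infty p_{n+1}(t)\,\mathbb P(S_n>t+x)\,M_n[\psi](t+x)\,dt. \tag{4}$$
The same formula applies to the stays within openings of a given kind, with $M_n$ replaced by the contribution of that kind.

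Finally, $1-p_n(t)=\lambda\int_0^tp_n(t-y)\mathbb P(S_n>y)\,dy$. Together with (3) and $\Pi_n(0)=0$, this gives
$$0\le\lambda\max\Pi_n=\lambda\mathbb E\,\Pi_n(S_n)=\mathbb E\sum_{[s,s')}\int_s^{s'}\big(1-p_n(a-s)\big)\varphi_n(a)\,da\le V. \tag{5}$$

Let $P_n(t)=\int_0^tp_n$, $\rho_n=\lambda\mathbb ES_n$ and $\rho_n'=\lambda\mathbb E\min(S_n,1)$. Note that $\rho'_n\ge\rho_n/T_n$.

**Lemma 2.** *(a) The integral of $p_n$ over any interval of length $1$ is at most $P_n(1)$. Hence, for decreasing $\psi\ge0$,*
$$\int_s^{s'}p_n(a-s)\psi(a)\,da\le P_n(1)\Big(\psi(s)+\int_s^{s'}\psi\Big).$$

*(b) For $t\ge0$, $1-p_n(t)\le\min(1,\rho_n)$ and $(1+\rho_n)P_n(t)\ge t$. If $S_n\in\{0,\varepsilon\}$ a.s., then also $(1+\rho_n)P_n(t)\le t+\varepsilon$.*

*(c) $\rho_n'P_n(1)\le2$, and $\int_r^{r+2}(1-p_n)\ge\rho_n'/(1+\rho_n')$ for all $r\ge0$.*

*Proof.* For (a), restart the loss system at the first moment in the interval at which it is empty. The second claim follows by splitting $[s,s')$ into unit intervals.

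The first bound in (b) follows from the formula for $1-p_n$. The expected total holding time admitted during $[0,t]$ is $\rho_nP_n(t)$. This is at least the expected occupied time $t-P_n(t)$, and it exceeds it by at most $\varepsilon$ when $S_n\le\varepsilon$.

Counting the admissions during $[r,r+1]$ gives $\int_r^{r+2}(1-p_n)\ge\rho_n'\int_r^{r+1}p_n$. This implies both claims in (c). ∎

### 3.2 Customers' best responses

We call position $n$ *patient* if $S_n\ge1$ a.s. In that case $p_n(t)=e^{-\lambda t}$ for $t<1$, and so $P_n(1)\le1/\lambda$.

**Lemma 3.** *Let $1\le n\le N$.*

*(a) Suppose that $x\le T_n/2-3$ maximizes $\Pi_n$. Let $\beta$ be the probability that position $n$ has an opening with $s\le1$ and $s'-s\ge x+2$. Then $q_{n-1}\le\beta\preceq e^x\delta_n$.*

*(b) If position $n$ is not patient, then $q_{n-1}+q_{n-2}\preceq\delta_n$.*

*(c) If position $n$ is patient, then $d_{n-1}\le d_{n-2}+2/\lambda$.*

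*Proof.* (a) The opening of kind (A) shows that $\beta\ge q_{n-1}$. By (3),
$$0\ge\Pi_n(x+1)-\Pi_n(x)=\mathbb E\sum\int_s^{s'}\varphi_n(a)\int_x^{x+1}p_n(a-s-y)\,dy\,da .$$
By Lemma 2(a), the negative part of $\varphi_n$ contributes at least $-P_n(1)\int_{T_n}^\infty\bar F$. The positive part contributes at least $\beta P_n(1)\min_{[0,x+3]}\varphi_n$. Divide by $P_n(1)>0$ and apply Lemma 1.

(b) Some $x<1$ maximizes $\Pi_n$, so $q_{n-1}\le\beta\preceq\delta_n$. It remains to bound $q_{n-2}$ for $n\ge2$. If $\mathbb P(S_{n-1}<3)>0$, then (a), applied to position $n-1$, gives $q_{n-2}\preceq\delta_{n-1}\le\delta_n$. Otherwise, when $K=n-2$, a first arrival before age $1$ holds position $n-1$ for at least $3$ time units. Hence $q_{n-2}(1-e^{-\lambda})\le\beta\preceq\delta_n$.

(c) By (3) and Lemma 2(a), $d_{n-1}\le\lambda^{-1}\big(\mathbb E\sum f(s)+1\big)$. There is at most one opening of kind (A) or (B), and $f\le1$. An opening of kind (C) begins with an arrival who finds $n-2$ waiting customers, so these openings contribute at most $\lambda d_{n-2}$ to $\mathbb E\sum f(s)$. ∎

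### 3.3 Bounds on the queue length distribution

**Lemma 4.** *(a) For $1\le n\le N$, $d_{n-1}\preceq\delta_n$ and $z_{n-1}\preceq\delta_n$. In particular, $Q_n\ge q_{N-1}\ge1/2$ for $n\le N-1$.*

*(b) For $1\le n\le N-1$, $\rho_n\ge\delta_n/2$ and $z_n\succeq\delta_n$.*

*Proof.* (a) If position $n$ is not patient, then (2) and Lemma 3(b) give $d_{n-1}\le q_{n-1}+q_{n-2}\preceq\delta_n$. If it is patient, then $d_{n-1}\le d_{n-2}+2\delta_1^2$. The bound on $d_{n-1}$ follows by induction from $d_{-1}=0$. The rest follows from (2) and $\delta_N\ll1$.

(b) At the completion, position $n$ is held by a type i customer with probability $Q_n(1-\delta_n)$. By Lemma 2(b), it is held by a type ii customer with probability at most $\rho_n$. Since $\mathbb P(L\ge n)\ge Q_n$, we get $\rho_n\ge Q_n\delta_n\ge\delta_n/2$.

We now use (5). The openings meet $[0,T_n)$ only if $K<n$. Hence the positive part of $\varphi_n$ contributes at most $z_nV\min(1,\rho_n)$. The opening of kind (B) is present with probability at least $1/2$, and it contains $[T_n+1,T_n+3]$. By Lemma 2(c), the negative part therefore contributes, in absolute value, at least
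$$\frac12\cdot\frac{\rho_n'}{1+\rho_n'}\min_{[T_n+1,T_n+3]}|\varphi_n|\ \ge\ \frac{\min(1,\rho_n)}{4T_n}\min_{[T_n+1,T_n+3]}|\varphi_n| .$$
The total is nonnegative and $\rho_n>0$, so Lemma 1(b) yields $z_n\succeq\delta_n$. ∎

**Remark 3.1.** The bound $z_n\succeq\delta_n$ expresses adverse selection. However large $\lambda$ is, services must begin with position $n$ vacant often enough to compensate newcomers for the vacancies left by informed customers.

### 3.4 Relations between neighboring positions

An opening of position $n$ is called *short* if $n\ge3$ and position $n-2$ is held by a type ii customer during it. Otherwise it is called *long*. Thus, the long openings are those of kinds (A) and (B), together with the stays in position $n-1$ within that position's opening of kind (A) or (B).

**Lemma 5.** *Let $1\le n\le N-1$, and suppose that position $n+1$ is patient. Then:*

*(a) $d_{n-1}\succeq\delta_n$ and $z_n\preceq\delta_n$.*

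*(b) If $n\ge2$, position $n-1$ is patient.*

*(c) $\mathbb E\sum_{\rm long}\bar F(s)\preceq\delta_n$, $\ P_n(1)\succeq1$ and $\rho_n\preceq1$.*

*Proof.* (a) By (2) and Lemma 3(c),
$$z_n\le2d_{n-1}+\big(2/\lambda+d_0+\dots+d_{n-2}\big).$$
By Lemma 4(a), the term in parentheses is $\ll\delta_n$, and $d_{n-1}\preceq\delta_n$. Hence $z_n\preceq\delta_n$. Since also $z_n\succeq\delta_n$, we get $d_{n-1}\succeq\delta_n$.

(b) We have $q_{n-2}\ge d_{n-1}\succeq\delta_n\gg\delta_{n-1}$. Now apply Lemma 3(b) to position $n-1$.

(c) By (b), successive stays in position $n-1$ within one of its openings begin at least one time unit apart. Therefore,
$$\mathbb E\sum_{\rm long}\bar F(s)\le q_{n-1}+\delta_n+q_{n-2}(1+\bar x)+\delta_{n-1}+\int_{T_{n-1}}^\infty\bar F\preceq\delta_n ,$$
where we used $q_{n-1}+q_{n-2}\le z_n$.

The completion falls in a short opening with probability at most $z_{n-2}+\delta_{n-2}\ll\delta_n$. By Lemma 2(a), a long opening contributes at most $2P_n(1)\bar F(s)$ to $d_{n-1}$. Thus (a) gives $\delta_n\preceq P_n(1)\delta_n$. Finally, Lemma 2(c) gives $\rho_n\le2T_n/P_n(1)\preceq1$. ∎

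Position $N$ is patient by Lemma 3(b), because $q_{N-1}\ge1/2\gg\delta_N$. By Lemma 5(b), so are positions $N-2,N-4,\dots$. We call the remaining positions *impatient* and list them from the front:
$$n_j=n_1+2(j-1),\quad 1\le j\le\lfloor N/2\rfloor,\qquad n_1=\begin{cases}1,&N\text{ even},\\2,&N\text{ odd}.\end{cases}$$
Lemma 5 applies to each of them. Together with Lemma 4(b), it gives
$$\delta_n/2\le\rho_n\preceq1\qquad\text{for impatient }n. \tag{6}$$

Hence the mean patience in these positions is of order $1/\lambda$. To find its distribution we need the shape of $\Pi_n$. Let $J_n$ and $H_n$ be the contributions of the long and the short openings to $M_n[\varphi_n]$, so that $\Pi_n(x)=\int_0^x(J_n+H_n)$.

**Lemma 6.** *Let $n$ be impatient. Then $J_n$ is Lipschitz with a constant $\ell\preceq1$, and for almost every $x\ge0$,*
$$J_n'(x)+J_n(x)/u_{n-1}\le-\kappa\mathbf 1\{x\le2\}+\eta ,$$
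*where $\kappa\succeq\delta_n$ and $0\le\eta\ll\delta_n$. The numbers $\ell,\kappa,\eta$ can be chosen to depend only on $g,V,\alpha$.*

*Proof.* An opening contributes $I(x)=\int_0^{(s'-s-x)^+}p_n(t)\varphi_n(s+t+x)\,dt$. This function is absolutely continuous and vanishes for $x\ge s'-s$. For almost every smaller $x$,
$$I'(x)=\int_0^{s'-s-x}p_n(t)\varphi_n'(s+t+x)\,dt-p_n(s'-s-x)\varphi_n(s'),$$
where the last term is absent if $s'=\infty$. Since $f$ and $\bar F$ decrease, $|I'|\le2(V+1)\bar F(s)$. The Lipschitz bound follows from Lemma 5(c).

Adding $I/u_{n-1}$ to $I'$ replaces $\varphi_n'$ by $\chi_n<0$. We keep the resulting integral only for the opening of kind (B), and only when $x\le2$. Its expectation is at most
$$-\tfrac12P_n(1)\min_{[T_n,T_n+3]}|\chi_n| .$$
By Lemmas 1(c) and 5(c), this provides $\kappa$.

The boundary terms add up to at most $\mathbb E\sum_{\rm long}\bar F(s')\mathbf 1\{s'>T_n\}$. The openings of kinds (A) and (B) contribute at most $\delta_{n-1}$ to this sum. The stays within the opening of kind (B) of position $n-1$ contribute at most $\delta_{n-1}+\int_{T_{n-1}}^\infty\bar F\ll\delta_n$. The stays within its opening of kind (A) end at least one time unit apart, except possibly for the last one. They contribute at most
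$$q_{n-2}\Big(2\delta_n+\int_{T_n}^\infty\bar F\Big)\preceq\delta_n^2\ll\delta_n .$$
This provides $\eta$. ∎

### 3.5 The equilibrium for large arrival rates

We now fix $\alpha$, so large that all the above estimates hold and that $V\eta T_n\le\kappa/4$ in Lemma 6. The symbols $O$, $o$ and $\asymp$ refer to $\lambda\to\infty$. They are uniform over all equilibria, with constants depending on $g,V,\alpha$. Here $x\asymp y$ means that $x/y$ is bounded away from zero and infinity.

**Theorem 1.** *Let $g$ and $V$ satisfy the assumptions of Section 2.1. There are $\alpha_0$ and $c>0$ such that, for each $\alpha\ge\alpha_0$ and all sufficiently large $\lambda$, every equilibrium has the following form.*

*(a) In positions $N,N-2,\dots$ all arrivals join, and $c\alpha\le S_n\le T_n$ a.s.*

*(b) In position $n_1$ all arrivals join, with a deterministic patience $\varepsilon_{n_1}\asymp\lambda^{-1}$.*

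*(c) In position $n=n_j$, $j\ge2$, an arrival joins with probability $\theta_n$, and then has a deterministic patience $\varepsilon_n$, where*
$$\varepsilon_n\asymp\lambda^{-1/2^{\,j-1}},\qquad\theta_n\asymp\lambda^{-1+1/2^{\,j-1}} .$$

*Proof.* For the positions in (a) we have $q_{n-1}\succeq\delta_{n+1}$. For $n=N$ this is Lemma 4(a). Otherwise $q_{n-1}\ge d_n\succeq\delta_{n+1}$, by Lemma 5(a) applied to $n+1$. By Lemma 3(a), a maximizer $x$ of $\Pi_n$ either exceeds $T_n/2-3$ or satisfies $e^x\succeq\delta_{n+1}/\delta_n$. In both cases Lemma 1 gives $x\ge c\alpha$.

We prove (b) and (c) by induction on $j$, together with the claim that, for $n=n_j$,
$$0<J_n(0)=o(1),\qquad M_n[\varphi_n]\le J_n(0)\ \text{ on }[0,2]. \tag{7}$$
Set $\theta_{n_1}=1$. Let $\varepsilon=0$ if $j=1$, and $\varepsilon=\varepsilon_{n-2}$ otherwise. Below, $c_1$ and $c_2$ are positive constants that depend only on $g,V,\alpha$.

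*Step 1: the short openings.* If $j=1$, then $H_n=0$. For $j\ge2$ we claim that
$$-O(1)\le H_n\le0,\qquad H_n=0\text{ on }[\varepsilon,\infty),\qquad H_n\le-c_2\text{ on }[0,\varepsilon/2]. \tag{8}$$
Let $m=n-2$. By the induction hypothesis, $S_m\in\{0,\varepsilon\}$ with $\varepsilon<1$, and so $\lambda\theta_m=\rho_m/\varepsilon$. Position $m+1$ is patient. Applying (4) twice, we obtain
$$H_n(x)=\frac{\rho_m}{\varepsilon}\iint_{t,r\ge0,\ t+r<\varepsilon-x}p_n(t)\,\lambda e^{-\lambda r}\,M_m[\varphi_n](x+t+r)\,dr\,dt .$$
Moreover,
$$M_m[\varphi_n]=M_m[\varphi_m]-(u_{m-1}-u_{n-1})M_m[f].$$
On $[0,1]$, the first term is at most $o(1)$ by (7) for $m$. On the same interval, the opening of kind (B) gives $M_m[f]\ge\frac12P_m(1)f(T_m+2)$, which is bounded away from zero by Lemma 5(c). Hence $-O(1)\le M_m[\varphi_n]\le-c_1$ on $[0,\varepsilon]$. With (6), this gives the first two claims in (8).

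For $x\le\varepsilon/2$, restrict the integral to $t,r<\varepsilon/4$. Using Lemma 2(b) and $\lambda\varepsilon\ge\rho_m$, we get
$$H_n(x)\le-\frac{c_1\rho_m(1-e^{-\rho_m/4})}{4(1+\rho_n)} .$$
The third claim now follows from (6).

*Step 2: an upper bound on $J_n(0)$.* By (5), Step 1 and Lemma 6, for $0\le x\le1$,
$$V/\lambda\ge\Pi_n(x)\ge J_n(0)x-\ell x^2/2-O(\varepsilon).$$
Taking $x=(\varepsilon+1/\lambda)^{1/2}$ gives
$$J_n(0)^+=O\big((\varepsilon+1/\lambda)^{1/2}\big)=o(1). \tag{9}$$

*Step 3: locating the maximizers.* Let $u=u_{n-1}\in(1,V]$. Integrating the inequality of Lemma 6 yields
$$J_n(x)\le e^{-x/u}\big(J_n(0)-\kappa\min(x,2)\big)+u\eta .$$
Since $\int_0^2ye^{-y}dy>1/2$ and $H_n\le0$, for $2\le x\le T_n$ and large $\lambda$ we have
$$\Pi_n(x)\le VJ_n(0)^+-\kappa/2+V\eta T_n<0 .$$
Thus all maximizers lie in $[0,2)$. On this interval $(e^{x/u}J_n)'\le-\kappa/2$ almost everywhere. Since $\rho_n>0$, some maximizer is positive, and this forces $J_n(0)>0$. This proves (7). It also shows, by (9), that $J_n$ has a unique zero $\xi$ in $(0,2)$, at which it changes from positive to negative, and that
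$$J_n(0)/\ell\le\xi\le2J_n(0)/\kappa. \tag{10}$$

*Step 4: the time scale.* If $j=1$, then $\xi$ is the unique maximizer. Hence $S_n=\xi=\rho_n/\lambda$, and (b) follows from (6).

Let $j\ge2$. For $0<x\le\varepsilon$, (8) gives $\Pi_n(x)\le J_n(0)x-c_2x/2<0$. A positive maximizer therefore lies in $(\varepsilon,2)$, where $\Pi_n'=J_n$, and so it equals $\xi$. By (8) and (10),
$$0\le\Pi_n(\xi)\le J_n(0)\xi-c_2\varepsilon/2\le\ell\xi^2-c_2\varepsilon/2 .$$
Conversely, (9), (10) and $\lambda\varepsilon\ge\rho_m$ give $\xi=O(\sqrt\varepsilon)$. Hence $\varepsilon_n=\xi\asymp\sqrt{\varepsilon_{n-2}}$. Finally, $\theta_n=\rho_n/(\lambda\varepsilon_n)$, and (6) completes the induction. ∎

**Remark 3.2.** The square root has a simple explanation. A newcomer to an impatient position $n\ge3$ does not know whether the customer two places ahead is informed. He finds out by waiting $\varepsilon_{n-2}$ time units, at a cost of that order. Competition keeps the marginal value of waiting close to zero even when the news is good, so waiting $x$ more time units gains at most an amount of order $x^2$ at the optimum. In equilibrium, the gain just covers the cost.

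### 3.6 The limiting queue length distribution

For an impatient position $n$, define
$$r_n=\frac1{u_n}\int_0^{T_{n-2}}\varphi_n,\qquad R_n=r_nR_{n-2},\qquad\gamma_n=\frac{1-\delta_{n-2}-r_n}{1-\delta_{n-2}-r_n+r_n\delta_n},$$
with $R_0=R_{-1}=1$. These numbers do not depend on $\lambda$, and $r_n<1$.

**Theorem 2.** *Under the assumptions of Theorem 1, the following limits hold as $\lambda\to\infty$, uniformly over all equilibria.*

*(a) For every impatient $n$, $\mathbb P(L>n)\to R_n$. Also, $\mathbb P(L=N)\to R_{N-1}$, and $\mathbb P(L=0)\to0$ if $N$ is odd.*

*(b) For $n=n_1$, $\lambda S_n\to\sigma$, where $\sigma$ is the unique positive solution of $(2-e^{-\sigma})/(1+\sigma)=\gamma_n$. Moreover,*
$$\mathbb P(L=n-1)\to\frac{1-r_n}{2-e^{-\sigma}},\qquad\mathbb P(L=n)\to\frac{(1-r_n)(1-e^{-\sigma})}{2-e^{-\sigma}} .$$

*(c) For $n=n_j$ with $j\ge2$, $\lambda\mathbb ES_n\to1/\gamma_n-1$. Moreover,*
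$$\mathbb P(L=n-1)\to R_{n-2}-R_n>0,\qquad\mathbb P(L=n)\to0 .$$

*Proof.* Let $n=n_j$, and let $\psi$ be $f$ or $\bar F$. By Theorem 1, Lemma 2(b) and integration by parts, every opening satisfies
$$\Big|\int_s^{s'}\Big(p_n(a-s)-\frac1{1+\rho_n}\Big)\psi(a)\,da\Big|\le\varepsilon_n\psi(s). \tag{11}$$
By Lemma 5(c), the expected sum of these errors over the long openings is $o(1)$.

Consider the ages at which position $n-2$ is held by a type i customer (all ages, if $n\le2$) and position $n$ is not. The long openings cover exactly these ages, except for those at which position $n-1$ is vacant. Since that position is patient, Lemma 2(a) bounds the expected integral of $\psi$ over the exceptional ages by $O(1/\lambda)$. Thus,
$$\mathbb E\sum_{\rm long}\int_s^{s'}\psi=Q_{n-2}\int_0^{T_{n-2}}\psi-Q_n\int_0^{T_n}\psi+o(1). \tag{12}$$
By (6), (7), (11) and (12),
$$Q_{n-2}\int_0^{T_{n-2}}\varphi_n-Q_nu_n=(1+\rho_n)J_n(0)+o(1)=o(1).$$
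Hence $\mathbb P(L>n)=Q_n\to R_n$ by induction, and $R_n\ge1/2$ by Lemma 4(a). If $N$ is odd, then position $1$ is patient, and $d_0\le2/\lambda$ by Lemma 3(c). This proves (a).

Let $w=R_{n-2}(1-\delta_{n-2})-R_n(1-\delta_n)$, which is the limit of (12) for $\psi=f$. A short opening has length at most $\varepsilon_{n-2}$. At any moment in it, position $n$ is occupied with probability at most $\lambda\theta_n\varepsilon_{n-2}=\rho_n\varepsilon_{n-2}/\varepsilon_n=o(1)$. Separating the two customer types, we get
$$\mathbb P(L\ge n)=R_n(1-\delta_n)+\frac{w\rho_n}{1+\rho_n}+o(1). \tag{13}$$

Position $n+1$ is patient, so its openings of kinds (A) and (B) contribute $O(1/\lambda)$ to $d_n$. By (4),
$$d_n=\theta_n\int_0^{\varepsilon_n}\lambda e^{-\lambda t}M_n[f](t)\,dt+o(1).$$
If $j\ge2$, this is $o(1)$, because $\theta_n\to0$ and $M_n[f]\le1$. If $j=1$, then $\theta_n=1$, $\lambda\varepsilon_n=\rho_n$, and all openings are long. In this case $M_n[f]$ is Lipschitz uniformly in $\lambda$, as in Lemma 6. By (11) and (12), it equals $w/(1+\rho_n)+o(1)$ on $[0,\varepsilon_n]$. In both cases,
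$$d_n=\frac{w\,\omega}{1+\rho_n}+o(1),\qquad\omega=\begin{cases}1-e^{-\rho_n},&j=1,\\0,&j\ge2.\end{cases} \tag{14}$$

Substituting (13) and (14) into $Q_n=\mathbb P(L\ge n)-d_n$ gives
$$R_n\delta_n=w\,\frac{\rho_n-\omega}{1+\rho_n}+o(1).$$
Thus $w>0$, and
$$\frac{1+\omega}{1+\rho_n}\to1-\frac{R_n\delta_n}{w}=\gamma_n .$$
In both cases the left side is a continuous and strictly decreasing function of $\rho_n$. For $j=1$ this follows from $(2+\rho)e^{-\rho}<2$ for $\rho>0$. By (6), $\rho_n$ stays in a compact subset of $(0,\infty)$, so it converges to the stated value. The remaining limits follow from (14) and from $d_{n-1}+d_n\to R_{n-2}-R_n$, which is a consequence of (a). ∎

### 3.7 An example

For the Pareto tail $(1+t/\alpha)^{-\alpha}$ and $1\le n\le N$, equation (1) gives
$$T_n=\alpha(u_{n-1}-1),\qquad\delta_n=u_{n-1}^{-\alpha},\qquad u_n=u_{n-1}-\frac{\alpha-u_{n-1}^{1-\alpha}}{\alpha-1}.$$
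For a sufficiently large fixed $\alpha$, the patience of a joining customer has the following orders as $\lambda\to\infty$.

| Position | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $V=6.5$ | $\lambda^{-1}$ | $1$ | $\lambda^{-1/2}$ | $1$ | $\lambda^{-1/4}$ | $1$ | balks |
| $V=7.5$ | $1$ | $\lambda^{-1}$ | $1$ | $\lambda^{-1/2}$ | $1$ | $\lambda^{-1/4}$ | $1$ |

Whenever $\lfloor V\rfloor$ is even, Theorem 2(b) gives $\lambda S_1\to\sigma$, where
$$\frac{2-e^{-\sigma}}{1+\sigma}=\frac{V}{\alpha(V-1)} .$$
In particular, raising the reward from $7.5$ to $8.5$ reduces the patience of a newcomer at the head of the queue from order $1$ to order $1/\lambda$.

## 4 Conclusions

For slowly decreasing hazard rates and large arrival rates, the equilibrium patience of newcomers alternates along the queue. Two effects travel in opposite directions. Whether a position is patient is decided from the back, since the customers behind determine how often it is vacant at the beginning of a service. The time scale of an impatient position is decided from the front, since the customers ahead determine how long it takes to learn whether they are informed.

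We close with three limitations.

1. The parameter $\alpha$ is taken large before $\lambda$, and we give no explicit value of $\alpha_0$. In this regime the front positions are rarely vacant: $\mathbb P(L<N)$ is exponentially small in $\alpha$, although for $N\ge2$ it does not vanish as $\lambda$ grows. We do not claim strict alternation for every decreasing hazard rate.
2. We describe all equilibria of the form in Section 2.3, but we do not prove uniqueness. For $j\ge2$ we find the limit of $\lambda\theta_{n_j}\varepsilon_{n_j}$, but only the orders of $\theta_{n_j}$ and $\varepsilon_{n_j}$ separately.
3. Customers are homogeneous. Since the pattern depends on the parity of $\lfloor V\rfloor$, it would be interesting to know what remains of it when rewards differ between customers.

## Appendix A: Proof of Proposition 1

*Existence.* The profiles form a compact convex set in the weak topology. We first show that $\Pi_n(x)$ is jointly continuous in $x$ and the profile.

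Give each arrival an independent uniform variable $U$, and let his patience in position $n$ be $G_n^{-1}(U)$. Along a convergent sequence of profiles, these values converge a.s. Under the limiting profile, a.s. no arrival coincides with the deadline of an earlier customer, and $X$ coincides with no deadline. Hence, given $K$, the positions offered during the service and the value of $L$ are eventually those of the limiting profile, and the utilities converge. Their sum is bounded in absolute value by $V+T_1$ times the number of arrivals during the service, which is integrable. The transition matrix of $K$ converges as well, and so does its unique stationary distribution. This proves continuity.

Map a profile to the set of profiles concentrated on the maximizers of its functions $\Pi_n$ over $[0,T_n]$. By (3), these are also maximizers over $[0,\infty)$. The correspondence has a closed graph and nonempty convex values. By Glicksberg's theorem [6], such a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point.

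*Deviations.* Tag a customer. Those in front of him do not react to him. Those behind him act only on later arrivals, independent patience draws and events that he also sees, so they provide him with nothing but randomization.

Suppose that he is of type i and begins a service in position $n$. Everyone in front of him is of type i, and they leave from the back, at ages $T_{n-1}<\dots<T_1$. If he stays, he reaches a position $j<n$ only at ages $a\ge T_j$, where $\varphi_j(a)\le0$. By induction on $n$, his marginal gain from waiting is $\varphi_n>0$ before age $T_n$, and it is nonpositive afterwards. Hence leaving at $T_n$ is optimal, with value $u_n$.

Now suppose that he is of type ii. We claim that he should leave after an abandonment in front of him. We use induction on the position $j$ of the customer who initiated it, which is the position he would take by staying. Reveal to him the initiator's type and waiting time, which can only help him.

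If the initiator is of type i, then the age is $T_j$, and the preceding argument applies. Otherwise, the initiator has waited a time $x$ that maximizes $\Pi_j$. Given $x$, everything else that the tagged customer has seen was generated by arrivals after the initiator. It is therefore independent of the service age and of the deadlines in front of position $j$. Thus he holds the initiator's belief. By the induction hypothesis, he should leave at the next abandonment in front of him. Staying for up to $y$ more time units then yields a positive multiple of $\Pi_j(x+y)-\Pi_j(x)\le0$. This proves the claim.

Before the first completion or abandonment in front of him, his only relevant observation is the elapsed time. His rule therefore amounts to a possibly random patience $x$, with utility proportional to $\Pi_n(x)$, and $G_n$ is optimal. In position $N+1$ balking is optimal, because $\varphi_{N+1}\le0$. ∎
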